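# Odd Powers and Higher-Order Optimality Conditions over the Gradient Ideal

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonnegative polynomial need not be a sum of squares (SOS) modulo its gradient ideal when that ideal is not radical. We ask whether an exact certificate can always be restored by adding further optimality conditions, or by passing to an odd power.

Conditions of bounded order do not restore it. For every r, some nonnegative polynomial in three variables is not SOS modulo all its partial derivatives of orders 1, …, r. No such example exists in two variables.

Odd powers do restore it, and the exponent needed in n variables grows linearly. The Briançon–Skoda theorem implies that every k ≥ n works. We show that every odd k < n/2 fails for some polynomial with a unique minimizer, even if positive semidefiniteness of the Hessian may be used. Moreover, no fixed order and odd exponent work together in all dimensions.

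**Key Words:** Polynomial optimization, sum of squares, gradient ideal, optimality conditions, odd powers, Briançon–Skoda theorem.

## 1. Introduction

Let $f\in\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$ attain its minimum $f^*$ on $\mathbb R^n$. We normalize so that $f^*=0$, and write $\Sigma$ for the cone of SOS polynomials. Demmel, Nie and Sturmfels [8] certify the minimum by a membership

$$f\in\Sigma+\mathcal I_{grad}(f),\qquad \mathcal I_{grad}(f)=\langle\partial_1f,\dots,\partial_nf\rangle. \tag{1.1}$$

They prove (1.1) when the gradient ideal is radical. Marshall [12] proves it when the Hessian is positive definite at every minimizer. An example of Scheiderer [8, Example 3.4] shows that it can fail.

Nie [13] later showed that the associated lower bounds always reach $f^*$ after finitely many steps; see also the degree bounds of Hua and Qu [10]. This gives certificates of bounded degree for $f+\varepsilon$ with $\varepsilon>0$, but not for $f$. Passing to the radical does give an exact certificate, but [8, §4.4] sets this aside as too expensive.

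Can (1.1) be repaired by a rule that does not depend on $f$? There are two natural candidates.

**More optimality conditions.** The Hessian is positive semidefinite at a minimizer, a constraint used by Nie [14] to compute local minima. Let $T(f)$ be the smallest set closed under sums and products that contains $\Sigma$, $\mathcal I_{grad}(f)$, the principal minors of $\nabla^2f$, and all $w^T(\nabla^2f)w$ with $w\in\mathbb R[x]^n$. To treat higher orders, put

$$\mathcal I_r(f)=\langle\partial^\alpha f:1\le|\alpha|\le r\rangle .$$

Suppose $\Psi$ is a polynomial with constant coefficients in these derivatives, and $\Psi\ge0$ holds at every minimizer of every polynomial. Taking $f=0$ gives $\Psi(0)\geq0$, so $\Psi\in\Sigma+\mathcal I_r(f)$. Thus $\Sigma+\mathcal I_r(f)$ contains every certificate built from such conditions.

**Odd powers.** A certificate for $f^k$ with $k$ odd also proves that $f\ge0$ at the real critical points. Without the gradient ideal this repair fails. Stengle [16] found a nonnegative polynomial with no SOS odd power, and such polynomials are studied in [1, 3].

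Our answers, for nonnegative $f$, are as follows.

* If $n\le2$, then (1.1) always holds. If $n\ge3$, then for every $r$ some $f$ lies outside $\Sigma+\mathcal I_r(f)$ (Theorems 3.1 and 4.1).
* If $k\ge n$, then always $f^k\in\Sigma+\mathcal I_{grad}(f)$. If $k<n/2$ is odd, then some $f$ has $f^k\notin T(f)$ (Theorem 3.1 and Corollary 3.4).
* For every $r$ and odd $k$, some $f$ in $O(kr^2)$ variables has $f^k\notin\Sigma+\mathcal I_r(f)$ (Theorem 4.4).

The positive statements are short deductions from classical theorems. The main contribution is the three negative statements. To our knowledge, the closest earlier result is Scheiderer's example, which is the case $r=k=1$. We determine the optimal exponent only up to a factor of about two.

Section 2 collects the tools. Section 3 treats odd powers, Section 4 treats conditions of higher order, and Section 5 treats equality constraints. Section 6 concludes.

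## 2. Tools from Algebraic Geometry

The *initial form* of a power series is its lowest nonzero homogeneous component. The *multiplicity* of a critical point $u$ is $\dim\mathbb R[[x-u]]/\mathcal I_{grad}(f)$.

**Theorem 2.1 (Real Nullstellensatz, [4])** *Let $A$ be a finitely generated $\mathbb R$-algebra. The elements $a$ such that both $a$ and $-a$ are SOS form an ideal $\mathfrak s(A)$. It contains a power of every element that vanishes at all real points of $A$. In particular, if $A$ has no real point, then every element is SOS.*

**Theorem 2.2 (Briançon–Skoda, [6])** *If a holomorphic germ $g$ in $c\geq1$ variables vanishes at the origin, then $g^c\in\langle\partial_1g,\dots,\partial_cg\rangle$.*

**Theorem 2.3 (Bochnak–Risler, [5])** *A nonnegative real analytic germ in two variables is a sum of two squares of analytic germs.*

We use a standard fact on complete intersections. Suppose the initial forms of $h_1,\dots,h_m\in\mathbb R[[y_1,\dots,y_m]]$ have degrees $d_i\geq 1$ and no common zero in $\mathbb C^m\setminus\{0\}$. Then the associated graded ring of $\mathbb R[[y]]/\langle h_i\rangle$ is the quotient of $\mathbb R[y]$ by these forms. It has dimension $\prod d_i$ and top degree $\sum(d_i-1)$, and multiplication into the top degree is a perfect pairing.

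The next lemma is the argument of [8, Theorem 3.5].

**Lemma 2.4** *If $f$ is nonnegative at its real critical points, then $\mathbb R[x]/\mathcal I_{grad}(f)=A_0\times A_1$, where $f$ is nilpotent in $A_0$ and SOS in $A_1$.*

**Proof** Since $f$ has finitely many complex critical values, $\chi(f)\in\mathcal I_{grad}(f)$ for some nonzero univariate real polynomial $\chi$. Factor $\chi$ and apply the Chinese Remainder Theorem. The root $0$ gives $A_0$. For a root $c>0$, the element $f-c$ is nilpotent in the corresponding factor, so the binomial series gives a square root of $f$. The remaining factors have no real points. □

**Lemma 2.5** *Let $g\in\mathbb R[x]$ vanish at the origin and have a positive definite initial form. If $N>\deg g$ is even and $C$ is large, then $g+C\sum x_i^N$ is positive away from the origin.*

**Proof** We have $g>0$ on a punctured ball, and $|g|/\sum x_i^N$ is bounded outside that ball. □

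## 3. Odd Powers over the Gradient Variety

We begin with the upper bounds.

**Theorem 3.1** *Let $f$ be nonnegative at its real critical points, and let $k\ge1$. Then $f^k\in\Sigma+\mathcal I_{grad}(f)$ in each of the following cases.*

(i) *$k\ge n$.*

(ii) *Only finitely many real critical points have $f=0$, and the Hessian has corank at most $k$ at each of them.*

(iii) *$n=2$ and $f\ge0$ on $\mathbb R^2$.*

**Proof** By Lemma 2.4 it suffices to work in $A_0$.

(i) By Theorem 2.2, $f^n$ vanishes in the local ring of $A_0\otimes\mathbb C$ at every maximal ideal. Hence $f^n=0$ in $A_0$.

(ii) By Theorem 2.1, $A_0/\mathfrak s(A_0)$ is a product of Artinian local rings at the given points. At such a point the splitting lemma gives analytic coordinates in which $f=\sum\pm y_i^2+g(y')$, where $y'$ consists of at most $k$ further variables. Theorem 2.2 shows that $f^k$ lies in the gradient ideal there. Hence $f^k\in\mathfrak s(A_0)$.

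(iii) Assume $f\neq0$ and write $f=h^2g$ with $g$ squarefree, so that $g\ge0$. A nonmaximal prime of $A_0$ is generated by an irreducible factor $\pi$ of $f$, say of multiplicity $a$. Localized at $\pi$, the gradient ideal is $\langle\pi^{a-1}\rangle$, which contains $h^2$. Therefore $A_0/\mathrm{Ann}(h^2)$ is Artinian.

In each local factor of this ring, $g$ is SOS: use Theorem 2.3 at real points and Theorem 2.1 at nonreal points. Multiplying by $h^2$ shows that $f$, and hence $f^k$, is SOS in $A_0$. □

Our main result on odd powers goes in the other direction.

**Theorem 3.2** *Let $k$ be odd and $e\ge2$. Suppose that $n(e-1)$ is even and*

$$2k(e+1)\le n(e-1). \tag{3.1}$$

*Then there is a nonnegative polynomial $f$ of degree $10e$ in $n$ variables with $f^k\notin T(f)$. Its only real zero is the origin, which has multiplicity $(2e-1)^n$.*

We shall map $\mathbb R[x]$ to a ring in which the gradient of $f$ vanishes, its Hessian is a Gram matrix, and $f$ is minus a square. Put

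$$n(e-1)=2j,\qquad \kappa=j-\tfrac12,\qquad X_i=\prod_{s=0}^{e-1}(x_i-st),\qquad \ell=x_1+\dots+x_n-\kappa t .$$

Let $\Gamma=\{0,\dots,e-1\}^n$. The ring $\mathbb R[x,t]/\langle X_1,\dots,X_n\rangle$ is free over $\mathbb R[t]$ with basis $x^\alpha$, $\alpha\in\Gamma$. Hence a congruence modulo the $X_i$ can be checked on the lines $x=tp$, $p\in\Gamma$. Since $\kappa\notin\mathbb Z$, the forms $X_1,\dots,X_n,\ell$ have no common zero except the origin.

For $\delta\in\mathbb R[t]$ with $\delta(0)=0$, define

$$R_\delta=\mathbb R[[x,t]]/\langle X_1,\dots,X_n,\ \ell-t\delta(t)\rangle .$$

The next lemma rests on a sign count of the kind Khovanskii [11] used to construct vector fields of maximal index. For $e=2$, the functional in the proof is a multiple of Grigoriev's knapsack functional [9].

**Lemma 3.3** *Every monomial of degree greater than $2j$ vanishes in $R_\delta$. If $0\le q\le j$, then $-t^{2q}$ is not SOS in $R_\delta$.*

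**Proof** The associated graded ring of $R_\delta$ is $B=\mathbb R[x,t]/\langle X_1,\dots,X_n,\ell\rangle$. Its top degree is $2j$, which gives the first claim.

Write $|p|=\sum p_i$ and $\omega_p=(-1)^{|p|}\prod_i\binom{e-1}{p_i}$. For a form $\phi$ of degree $2j$ set

$$L(\phi)=\sum_{p\in\Gamma}\frac{\omega_p}{|p|-\kappa}\,\phi(p,1).$$

Summation against $\omega_p$ takes the $(e-1)$-st finite difference in each variable, so it annihilates polynomials of degree less than $2j$. Thus $L$ vanishes on multiples of $\ell$, and it descends to $B_{2j}$. Taking the $2j$-th difference of $1/(y-\kappa)$ gives

$$L(t^{2j})=\frac{(2j)!}{\prod_{l=0}^{2j}(l-\kappa)}\ne0. \tag{3.2}$$

We claim that $b\mapsto L(b^2)$ is definite on $B_j$. Equip $\mathbb R^\Gamma$ with the nondegenerate diagonal form with weights $\omega_p/(|p|-\kappa)$. Let $N_l$ count the $p\in\Gamma$ with $|p|=l$, so that $N_l=N_{2j-l}$. The contributions of levels $l$ and $2j-l$ to the signature cancel unless $l=j$. The signature is therefore $(-1)^jN_j$.

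Let $V_l\subset\mathbb R^\Gamma$ consist of the polynomial functions of degree at most $l$. Then $\dim V_l=N_0+\dots+N_l$, and so $\dim V_j+\dim V_{j-1}=|\Gamma|$. We have seen that $\ell V_{j-1}\subset V_j^\perp$, and the dimensions force equality. Hence $B_j=V_j/V_j^\perp$. This space has dimension $N_j$ and the same signature as $\mathbb R^\Gamma$, which proves the claim.

Now suppose $\sum b_i^2=0$ with $b_i\in B_l$ and $l\le j$. For each $c\in B_{j-l}$, definiteness gives $cb_i=0$. Hence $b_iB_{2j-l}=0$, and the perfect pairing gives $b_i=0$.

Finally, suppose $t^{2q}+\sum a_i^2=0$ in $R_\delta$. By (3.2), $t^q$ has order exactly $q$. So the least order $l$ among $t^q$ and the $a_i$ is at most $j$. Their classes in $B_l$ give a nontrivial vanishing sum of squares, a contradiction. □

The hypersurface $H_\delta=\{\ell=t\delta(t)\}\subset\mathbb R^{n+1}$ is the graph of a polynomial. We identify it with $\mathbb R^n$ by the coordinates $x_1,\dots,x_{n-1},t$. Polynomials on $H_\delta$ then map to $R_\delta$.

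**Proof of Theorem 3.2** Take $\delta=t^4-t^2$. By Hermite interpolation, choose $v$ of degree at most $2e-1$ with $v(s)=s$ and $v'(s)=0$ for $s=0,\dots,e-1$. For large constants $\Lambda_i$, put

$$U_i=\Lambda_iX_i^2+t^{2e}v(x_i/t),\qquad G=\sum_{i=1}^nU_i-\kappa t^{2e}-2e\int_0^t\tau^{2e-1}\delta(\tau)\,d\tau .$$

Let $f$ be the restriction of $G$ to $H_\delta$. It has degree $10e$. The use of the penalty terms $\Lambda_iX_i^2$ follows [2].

*Step 1: the value and the gradient.* Write $U_i=t^{2e}\phi_i(x_i/t)$. At each node $s$ we have $\phi_i(s)=s$ and $\phi_i'(s)=0$. Checking on the lines $x_i=st$ gives

$$U_i\equiv t^{2e-1}x_i,\qquad \partial_{x_i}U_i\equiv0,\qquad \partial_tU_i\equiv2e\,t^{2e-2}x_i\pmod{X_i}.$$

Modulo the $X_i$ and $\ell-t\delta$, all first derivatives of $G$ therefore vanish, and

$$G\equiv\int_0^t\tau^{2e}\delta'(\tau)\,d\tau=-t^{2e+2}\Big(\frac1{e+1}-\frac{2t^2}{e+2}\Big). \tag{3.3}$$

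*Step 2: the Hessian.* On the line $x_i=st$, the Hessian of $U_i$, evaluated on a vector $(\xi_i,\eta)$, equals

$$t^{2e-2}\big[\phi_i''(s)(\xi_i-s\eta)^2+2e(2e-1)s\,\eta^2\big].$$

For large $\Lambda_i$ we have $\phi_i''(s)>0$ at all nodes. Choose forms $b_i,c_i$ of degree $e-1$ in $x_i,t$ with $b_i(s,1)=\sqrt{\phi_i''(s)}$ and $c_i(s,1)=s\sqrt{\phi_i''(s)}$. Summing over $i$ and using $\ell=t\delta$, we find that the Hessian form of $G$ over $R_\delta$ is

$$\sum_i(b_i\xi_i-c_i\eta)^2-2e\,t^{2e-1}\delta'(t)\,\eta^2=\sum_i(b_i\xi_i-c_i\eta)^2+4e\,t^{2e}(1-2t^2)\,\eta^2 .$$

The last coefficient is a square in $R_\delta$. Since $\nabla G=0$ there, the chain rule gives $\nabla f=0$ and $\nabla^2f=C^TC$ for some matrix $C$ over $R_\delta$. By the Cauchy–Binet formula, the principal minors are SOS as well. Thus every element of $T(f)$ is SOS in $R_\delta$.

By (3.3), $f^k$ is $-t^{2k(e+1)}$ times the square of a unit in $R_\delta$. Condition (3.1) and Lemma 3.3 now give $f^k\notin T(f)$.

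*Step 3: positivity.* Write $f=\sum\Lambda_iX_i^2+F$, where $F$ does not depend on the $\Lambda_i$.

Near the origin, the initial form of $f$ is the degree $2e$ part of $G$, restricted to $\ell=0$. It is positive definite for large $\Lambda_i$. So $f>0$ on a punctured ball, and this persists when the $\Lambda_i$ increase.

At infinity on $H_\delta$ we have $|t|=O(\|x\|^{1/5})$. Hence $\sum X_i^2$ grows like $\|x\|^{2e}$, while $F=o(\|x\|^{2e})$. So $f>0$ outside a fixed ball whenever all $\Lambda_i\ge1$.

On the remaining compact set, it suffices to check that $F>0$ where all $X_i$ vanish. At such a point $t\ne0$ and $\delta(t)\in\frac12+\mathbb Z$. Since $\delta\ge-\frac14$, this forces $\delta(t)\geq\frac12$, so $t^2>1$. Then (3.3) gives $F>0$.

*Step 4: the multiplicity.* The forms $X_i^2$ have no common projective zero on $\ell=0$. By Bertini's theorem, the initial form of $f$ defines a smooth complex hypersurface for generic $\Lambda_i$. The multiplicity is then $(2e-1)^n$. □

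**Corollary 3.4** *Consider nonnegative polynomials $f$, and certificates for $f^k$, with $k$ odd, in either $\Sigma+\mathcal I_{grad}(f)$ or $T(f)$.*

(i) *The least odd exponent that works for all $f$ in $n$ variables lies between $n/2$ and $n+1$. It equals $1$ for $n\le2$ and $3$ for $n=3$.*

(ii) *Linear growth already occurs in degree $20$: the exponent $k$ fails in $6k$ variables.*

(iii) *If all real zeros of $f$ have multiplicity less than $3^{k+1}$, then the exponent $k$ works. It can fail at multiplicity $625^k$.*

**Proof** Apply Theorem 3.2 with $e=4k+1$ and $n\ge2k+1$ for (i), with $(e,n)=(2,6k)$ for (ii), and with $(e,n)=(3,4k)$ for (iii). The upper bounds in (i) are Theorem 3.1.

For the first claim in (iii), zeros of finite multiplicity are isolated complex critical points, so there are finitely many. At a zero of corank $c$, the germ $g$ from the splitting lemma is nonnegative with vanishing 2-jet. It therefore has order at least four, and the multiplicity is at least $3^c$. Thus $c\le k$, and Theorem 3.1(ii) applies. □

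**Example 3.5** For $e=2$ we have $v(s)=3s^2-2s^3$. Put $x_6=\frac52t-t^3+t^5-x_1-\dots-x_5$ and

$$f=\sum_{i=1}^6\big[\Lambda x_i^2(x_i-t)^2+3x_i^2t^2-2x_i^3t\big]-\tfrac52t^4+\tfrac23t^6-\tfrac12t^8 .$$

For large $\Lambda$, this polynomial in $x_1,\dots,x_5,t$ is nonnegative and does not lie in $T(f)$.

## 4. Optimality Conditions of Higher Order

### 4.1. No fixed order suffices in three variables

**Theorem 4.1** *For all $n\ge3$ and $r\ge1$, there is a nonnegative $f\in\mathbb R[x_1,\dots,x_n]$ whose only real zero is the origin, such that $f\notin\Sigma+\mathcal I_r(f)$.*

A certificate amounts to a differential operator $D$ of order at most $r$ such that $D1=1$ and $Df$ is SOS. Two lemmas will provide polynomials that no operator of bounded size turns into a sum of squares. The first uses the Chebyshev substitution of Choi, Lam and Reznick [7].

**Lemma 4.2** *There is a nonzero nonnegative $P\in\mathbb R[x,y]$ such that $uP$ is not SOS for any nonzero $u$ of degree at most $3r$.*

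**Proof** Robinson's nonnegative ternary sextic has ten real projective zeros, and they lie on no cubic; see [15]. A projective change of coordinates gives a nonnegative $Q\in\mathbb R[x,y]$ of degree at most six whose ten zeros lie in $(-1,1)^2$. Let $T_a$ be the Chebyshev polynomial of degree $a=2r$, and put $P=Q(T_a(x),T_a(y))$.

Suppose $uP=\sum b_i^2$ with $\deg u\le3r$. Then $\deg b_i<4a$, so

$$b_i=\sum_{0\le\alpha,\beta<a}x^\alpha y^\beta\,c_{i\alpha\beta}\big(T_a(x),T_a(y)\big),\qquad\deg c_{i\alpha\beta}\le3 .$$

Over each zero of $Q$ lies an $a\times a$ grid of real zeros of $P$, and $b_i$ vanishes on that grid. Hence each $c_{i\alpha\beta}$ vanishes at all ten points, and so is zero. It follows that $u=0$. □

Let $\mathcal D$ be the finite-dimensional space of differential operators in $x,y$ of order at most $r$, with polynomial coefficients of degree at most $3r$.

**Lemma 4.3** *There are $g_0,\dots,g_{2r}\in\mathbb R[x,y]$, with $g_0\ge0$, such that for $A_0,\dots,A_{2r}\in\mathcal D$,*

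$$\sum_iA_ig_i\ \text{ is SOS}\quad\Longrightarrow\quad A_0=\dots=A_{2r}=0. \tag{4.1}$$

**Proof** We make two choices.

First, choose finitely many distinct points $p_\nu\in\mathbb R^2$ with $P(p_\nu)>0$, and nonzero covectors $\zeta_\nu$. We require that no nonzero polynomial $a(p,\zeta)$ of degree at most $4r$ vanishes at all pairs $(p_\nu,\zeta_\nu)$. Sufficiently many generic pairs will do. Take affine coordinates $(\xi_\nu,\eta_\nu)$ centered at $p_\nu$ with $d\eta_\nu=\zeta_\nu$, and put $h_\nu=\eta_\nu^2-\xi_\nu^4$. After rescaling $\xi_\nu$, we may assume that $h_\nu(p_\mu)\ne0$ for $\mu\ne\nu$.

Second, consider the linear forms

$$(A_1,\dots,A_{2r})\mapsto\sum_{i\ge1}(A_i\gamma_i)(q)$$

on $\mathcal D^{2r}$, where $q\in\mathbb R^2$ and the $\gamma_i$ are polynomials. They span the dual space. Take a basis among them, together with its negatives. Only the zero tuple makes all these forms nonnegative, and this property is open. We may therefore perturb their base points $q_\mu$ so that they are distinct, and so that $h_0=\prod_\mu(x-x(q_\mu))$ vanishes at no $p_\nu$.

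For $i\ge1$, let $g_i$ have the same $r$-jet at each $q_\mu$ as the corresponding $\gamma_i$. Put

$$g_0=P\cdot\Big(h_0\prod_\nu h_\nu\Big)^{2r}.$$

Suppose $\sum A_ig_i$ is SOS. Since $g_0$ vanishes to order greater than $r$ at each $q_\mu$, evaluation at these points gives $A_1=\dots=A_{2r}=0$.

Suppose next that $A_0$ has order $\rho\ge1$, with principal symbol $a$. Near $p_\nu$, the polynomial $g_0$ is a positive unit times $h_\nu^{2r}$. Give $\xi_\nu,\eta_\nu$ the weights $1,2$. Among derivatives of order at most $\rho$, only $\partial_{\eta_\nu}^\rho$ lowers weights by as much as $2\rho$. At $(\xi_\nu,\eta_\nu)=(\varepsilon,\varepsilon^2s)$ we therefore get

$$A_0g_0=\varepsilon^{8r-2\rho}\Big(c_\nu\,a(p_\nu,\zeta_\nu)\,\frac{d^\rho}{ds^\rho}(s^2-1)^{2r}+O(\varepsilon)\Big),\qquad c_\nu>0 .$$

The derivative on the right is a nonzero polynomial with integral zero over $[-1,1]$, so it takes both signs. As $A_0g_0\ge0$, we obtain $a(p_\nu,\zeta_\nu)=0$ for every $\nu$. Then $a=0$, a contradiction.

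So $A_0$ is multiplication by a polynomial $u$, and $ug_0=\sum b_i^2$. Each irreducible factor of $h_0\prod h_\nu$ defines a real line or parabola, and so divides every $b_i$. Cancelling repeatedly shows that $uP$ is SOS. Lemma 4.2 gives $u=0$. □

**Proof of Theorem 4.1** Let $n=3$. Choose an even $d>r$ with $d\ge\deg g_i$ for all $i$, and replace $g_0$ by $g_0+\varepsilon(1+x^2+y^2)^{d/2}$. Property (4.1) survives for small $\varepsilon>0$, because the unit sphere of $\mathcal D^{2r+1}$ is compact and the SOS cone in bounded degree is closed.

Let $f_{d+i}(x,y,z)$ be the homogenization of $g_i$ to degree $d+i$. Then $f_d$ is positive definite. By Lemma 2.5, for even $N>d+2r$ and large $C$, the polynomial

$$f=f_d+f_{d+1}+\dots+f_{d+2r}+C(x^N+y^N+z^N)$$

is positive away from the origin.

Suppose $Df$ is SOS, where $D=1-\sum_{1\le|\alpha|\le r}\phi_\alpha\partial^\alpha$. Write $D=\sum_{w\ge-r}D_w$, where $D_w$ raises degrees by $w$. Then $Df$ has no terms of degree below $d-r$. For $-r\le l\le r$, its component of degree $d+l$ is

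$$\sum_{i=0}^{2r}D_{l-i}f_{d+i}. \tag{4.2}$$

On forms of degree $m$, setting $z=1$ turns $\partial_z$ into $m-x\partial_x-y\partial_y$. For $w\le r$ the coefficients of $D_w$ have degree at most $2r$. So, after setting $z=1$, the operator $D_w$ acts on forms of any given degree through an element of $\mathcal D$.

We argue by induction on $l$. If all lower components of $Df$ vanish, then (4.2) is SOS, possibly zero. By (4.1), each $D_{l-i}$ annihilates *all* forms of degree $d+i$. In particular (4.2) vanishes, and the induction continues.

Taking $i=l$, we see that $D_0$ annihilates $z^m$ for $m=d,\dots,d+r$. But $(D_0z^m)(0,0,1)$ is a polynomial in $m$ of degree at most $r$, and its value at $m=0$ is $1$. It cannot have $r+1$ roots. Hence $f\notin\Sigma+\mathcal I_r(f)$.

For $n>3$, add $x_4^N+\dots+x_n^N$. Setting the new variables to zero would turn a certificate for this polynomial into one for $f$. □

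### 4.2. Can the two repairs be combined?

In three variables, cubing always works. One might hope that a fixed odd power works in every dimension once enough derivatives are allowed. This is also false.

**Theorem 4.4** *Let $r$ and $k$ be odd, and let $n=2kr(r+2)$. There is a nonnegative $f$ in $n$ variables whose only real zero is the origin, such that $f^k\notin\Sigma+\mathcal I_r(f)$.*

Since $\mathcal I_r(f)\subset\mathcal I_{r+1}(f)$, this also gives examples for even $r$.

**Proof** Use the notation of Lemma 3.3 with $e=2$ and $\delta=-t^2$, so that $2j=n$. Choose $\theta$ of degree at most $2r+1$ with $\theta\equiv0$ modulo $s^{r+1}$ and $\theta\equiv1$ modulo $(s-1)^{r+1}$. Put $b=2r(r+1)$ and

$$\psi(z,t)=\int_0^t\tau^{b-1}(z+\tau^2)^r\,d\tau,\qquad G=\Lambda\sum_iX_i^{b/2}+\psi\Big(\sum_i\theta(x_i/t)-\kappa,\ t\Big).$$

As $b\ge r(2r+1)$, this is a polynomial, with no terms of degree below $b$. Since $b/2$ is even, its restriction to $H_\delta$ has a positive definite initial form for large $\Lambda$.

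Along the line $x=tp$, for $t\ne0$, the polynomial $G$ has the same $r$-jet as the function $\psi(|p|-\kappa,t)$ of $t$ alone. So its derivatives of order at most $r$ that involve some $x_i$ vanish modulo $X_1,\dots,X_n$. For $1\le\rho\le r$ we have

$$\partial_t^\rho\psi=(z+t^2)\,t^{b-\rho}\,\pi_\rho(z,t),$$

where $\pi_\rho$ is a polynomial of degree at most $r-1$ in $z$. On the lines, $z=\ell/t$. Hence

$$\partial_t^\rho G\equiv(\ell+t^3)\cdot t^{b-\rho-1}\pi_\rho(\ell/t,t)\pmod{X_1,\dots,X_n},$$

and the second factor is a polynomial. All derivatives of $G$ of orders $1,\dots,r$ thus vanish in $R_\delta$. In the same ring,

$$G=\psi(-t^2,t)=t^{b+2r}\int_0^1s^{b-1}(s^2-1)^r\,ds=-c\,t^{b+2r},\qquad c>0 .$$

Obtain $f$ from $G|_{H_\delta}$ by Lemma 2.5, with $N>n+r$. The added term and its derivatives of order at most $r$ vanish in $R_\delta$. By the chain rule, $\mathcal I_r(f)$ maps to zero, while $f^k$ maps to $-c^kt^n$. Lemma 3.3 completes the proof. □

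## 5. Constrained Optimization

Suppose $f$ attains its minimum $f^*$ on the set $g_1=\dots=g_m=0$ in $\mathbb R^n$. The KKT ideal $I_{kkt}\subset\mathbb R[x,\lambda]$ of [8, §5] is the gradient ideal of the Lagrangian $f+\sum\lambda_ig_i$.

**Corollary 5.1** *The power $(f-f^*)^k$ is SOS modulo $I_{kkt}$ for all $k\ge n+m$. If there are finitely many minimizers, and the gradients $\nabla g_i$ are linearly independent at each, then $k\ge\max(1,n-m)$ suffices. Under these assumptions, every odd $k<(n-m)/2$ fails for some problem.*

**Proof** The Lagrangian is congruent to $f$ modulo $I_{kkt}$, so Theorem 3.1(i) gives the first claim. Under the further assumptions, each minimizer has a unique multiplier. The Hessian of the Lagrangian has rank at least $2m$ there, so its corank is at most $n-m$, and Theorem 3.1(ii) applies.

For the last claim, take the polynomial from Corollary 3.4(i) in $n-m$ variables, and constrain $m$ additional variables to be zero. The KKT ideal is generated by its gradient ideal, those variables and the multipliers. □

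## 6. Conclusions

When the gradient ideal is not radical, the two repairs behave differently. Optimality conditions of any fixed order fail to guarantee an exact certificate from three variables on. An odd power always supplies one. In the worst case, the least such exponent is linear in the number of variables and logarithmic in the multiplicity of the minimizers. The Hessian constraint changes neither growth rate.

The exact exponent for $n\ge4$ remains open. The first undecided case is whether the cube of every nonnegative polynomial in four variables is SOS modulo its gradient ideal.
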